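\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{When lookout counts subsets:\\
Admissible bandwidths via a single union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hyndman, Kandanaarachchi and Turner
that a quantile of the Rips death diameters is an admissible bandwidth for
kernel density estimation. One union bound controls the quantile from both
sides, for every density on $\R^m$, with failure probability at most $2^{-n}$
for a sample of size $n$. Separately, we verify that the resulting estimator
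is consistent even though its bandwidth depends on the data.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to find anomalies is to look for observations with a small
estimated density. The \textit{lookout} algorithm of \citet{KH22} does this
with a kernel estimate whose bandwidth is read from the persistent homology of
the sample. \citet{HKT26} updated the algorithm to use a quantile of the Rips
death diameters. Their main result, Theorem~14, states that this bandwidth is
\emph{admissible}: almost surely it tends to zero, but not too quickly.

In this paper, we prove that theorem by a shorter argument, which also removes
all assumptions on the density. We begin with the definitions, and then
describe the original proof and what we do differently.

\subsection{Rips death diameters}

Throughout, $\bm y_1,\dots,\bm y_n$ are independent observations from a
probability density $f$ on $\R^m$, where $m\ge1$. We write $\mu(A)=\int_A f$,
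and $B(\bm x,r)$ for the closed Euclidean ball with center $\bm x$ and radius
$r$.

\begin{defn}[Death diameters]
Let $G(r)$ be the graph on $\{1,\dots,n\}$ in which distinct $i$ and $j$ are
adjacent when $\|\bm y_i-\bm y_j\|\le r$. The \emph{death diameters}
$d_1\le\dots\le d_{n-1}$ are the values of $r$ at which components of $G(r)$
merge, listed with multiplicity. That is,
\begin{equation}\label{eq:death}
  d_k\le r \iff G(r)\text{ has at most $n-k$ components.}
\end{equation}
\end{defn}

These are the finite death times in degree zero of the Vietoris--Rips
filtration, or equivalently the edge lengths of a minimum spanning tree. Using
radii instead of diameters would change only the constants below.

\subsection{Kernel density estimation}

For a kernel $K$ and $h>0$, put $K_h(\bm x)=h^{-m/2}K(h^{-1/2}\bm x)$. The
estimate with bandwidth matrix $h_n\bm I_m$ is
\begin{equation}\label{eq:kde}
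  \hat f_n(\bm x)=\frac1n\sum_{i=1}^n K_{h_n}(\bm x-\bm y_i).
\end{equation}
It is called \emph{consistent} when $\E\|\hat f_n-f\|_2^2\to0$, where
$\|\cdot\|_2$ is the norm of $L^2(\R^m)$. The classical conditions for
consistency \citep{CD18} motivate the following definition of \citet{HKT26}.

\begin{defn}[Admissible bandwidth]
A bandwidth $h_n$ computed from the sample is \emph{admissible} if, with
probability one, both $h_n\to0$ and $nh_n^{m/2}\to\infty$.
\end{defn}

\subsection{The original proof of admissibility}

Let $0<\gamma_1<\gamma_2<1$, and let $\omega_n$ be integers lying in
$(\gamma_1n,\gamma_2n)$ for all large $n$. Theorem~14 of \citet{HKT26} states
that $d_{\omega_n}$ is admissible under the following condition.
\begin{description}
  \item[A1] The density $f$ belongs to $L^2\cap C^2$, and each of its second
  partial derivatives belongs to $L^2\cap L^\infty$.
\end{description}
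Their proof has two separate halves. The upper bound uses Lipschitz continuity
and a packing argument to cover a superlevel set of $f$, and Chebyshev's
inequality to count the points outside that set. The lower bound uses
boundedness of $f$ to estimate the expected number of edges of $G(r)$, and
converts this into a tail bound for the number of components.

We know of no other direct proof. The closest related results are the laws of
large numbers for component counts \citep[Theorem~13.25]{Pen03} and Betti
numbers \citep{GTT19} at scale $n^{-1/m}$. \citet{Sch20} counts the long edges
of minimum spanning trees for samples from Ahlfors regular measures.
Bandwidths built from the length of a minimum spanning tree were studied by
\citet{CCM96} and \citet{SM16}.

\subsection{The simplified proof}

Our argument rests on three observations.
\begin{enumerate}
  \item If $d_{\omega_n}$ is too large, then a positive proportion of the
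  sample lies outside a large fixed cube.
  \item If $d_{\omega_n}$ is too small, then a positive proportion of the
  sample lies very close to the rest of the sample.
  \item In both cases, many points fall in a region of tiny probability that
  is determined by the \emph{other} points. This is so unlikely that we can
  afford to sum over all $2^n$ subsets of the sample.
\end{enumerate}

The individual tools are old. Subdividing a cube is standard in the study of
Euclidean spanning trees \citep{Ste97}, and bounding the number of components
by the size of a cover plus the number of uncovered points follows
\citet{HKT26}. The second observation uses the two-coloring proof of Ore's
bound on dominating sets \citep{Ore62}. The third is the sample compression
argument of \citet{LW86}; see also \citet{FW95}. Our contribution is to combine
them so that one event gives both bounds.

\subsection{Outline of the paper}

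Section~\ref{sec:bounds} contains the entire proof of the main theorem.
Section~\ref{sec:consistency} is a supplement on the passage to consistency,
and is not needed for that proof. We compare the two proofs in
Section~\ref{sec:compare} and conclude in Section~\ref{sec:conclusion}.

\section{Upper and lower bounds on the death diameters}\label{sec:bounds}

\subsection{Exceptional subsets of the sample}

Fix $\delta\in(0,1)$ and set $\eta=4^{-1/\delta}$. Since $f$ is integrable, we
can choose a cube $Q=[-L,L]^m$ and a constant $c>0$ such that
\begin{equation}\label{eq:choice}
  \mu(\R^m\setminus Q)\le\eta/2,
  \qquad\text{and}\qquad
  \mu(A)\le\eta/2\quad\text{whenever }\operatorname{vol}(A)\le(2c)^m .
\end{equation}
The second choice is the absolute continuity of the Lebesgue integral. Both
$L$ and $c$ depend only on $f$ and $\delta$. For $S\subseteq\{1,\dots,n\}$, let
\[
  A_S=(\R^m\setminus Q)\;\cup\;\bigcup_{j\notin S}B(\bm y_j,\,cn^{-1/m}).
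\]
Call $S$ \emph{exceptional} if $\bm y_i\in A_S$ for every $i\in S$. Let $E_n$
be the event that every exceptional set has fewer than $\delta n$ elements.

\begin{lemma}\label{lem:union}
For every $n$, we have $\P(E_n)\ge1-2^{-n}$.
\end{lemma}

\begin{proof}
Fix $S$ with $|S|\ge\delta n$, and condition on the points $\bm y_j$ with
$j\notin S$. This determines $A_S$. There are at most $n$ balls, each of
volume at most $(2c)^m/n$, so $\mu(A_S)\le\eta$ by \eqref{eq:choice}. The
points indexed by $S$ are still independent with law $\mu$, so $S$ is
exceptional with conditional probability
\[
  \mu(A_S)^{|S|}\le\eta^{\delta n}=4^{-n}.
\]
Take expectations and sum over the at most $2^n$ choices of $S$.
\end{proof}

This is the only probability estimate in the proof. The next two lemmas are
deterministic.

\subsection{Upper bounding the death diameters}

\begin{lemma}\label{lem:upper}
Suppose that $E_n$ holds and $n\ge1/\delta$. Then $d_k\le Cn^{-1/m}$ for
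$1\le k\le(1-2\delta)n$, where $C=4L\sqrt m\,\delta^{-1/m}$.
\end{lemma}

\begin{proof}
The indices of the points outside $Q$ form an exceptional set, so there are
fewer than $\delta n$ of them. Cut $Q$ into $q^m\le\delta n$ equal cubes,
where $q=\lfloor(\delta n)^{1/m}\rfloor\ge\frac12(\delta n)^{1/m}$. Each has
diameter $2L\sqrt m/q\le Cn^{-1/m}$, so points in the same small cube are
adjacent in $G(Cn^{-1/m})$. This graph therefore has at most
$\delta n+\delta n\le n-k$ components, and \eqref{eq:death} applies.
\end{proof}

\subsection{Lower bounding the death diameters}

\begin{lemma}\label{lem:lower}
Suppose that $E_n$ holds. Then $d_k>cn^{-1/m}$ for $2\delta n\le k\le n-1$.
\end{lemma}

\begin{proof}
Otherwise $G(cn^{-1/m})$ has at most $n-k$ components by \eqref{eq:death}, and
hence at least $k$ vertices that are not isolated. Color these vertices red
and blue, alternating along a spanning tree of each component, so that each
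has a neighbor of the opposite color. Let $S$ be a largest color class. Every
$i\in S$ has a neighbor $j\notin S$, so $S$ is exceptional. But
$|S|\ge k/2\ge\delta n$, which contradicts $E_n$.
\end{proof}

\subsection{Admissibility and the rate of the bandwidth}

\begin{theorem}[Admissibility]\label{thm:main}
Let $f$ be any probability density on $\R^m$. Let $0<\gamma_1<\gamma_2<1$, and
let $\omega_n$ be integers with $\gamma_1n<\omega_n<\gamma_2n$ for all large
$n$. There are constants $c,C>0$, depending only on $f$, $\gamma_1$ and
$\gamma_2$, such that for all large $n$,
\begin{equation}\label{eq:main}
  \P\left(cn^{-1/m}<d_{\omega_n}\le Cn^{-1/m}\right)\ge1-2^{-n}.
\end{equation}
In particular, $d_{\omega_n}$ is an admissible bandwidth.
\end{theorem}

\begin{proof}
Take $\delta=\frac12\min\{\gamma_1,1-\gamma_2\}$, so that
$2\delta n\le\omega_n\le(1-2\delta)n$ for large $n$.
Lemmas~\ref{lem:union}--\ref{lem:lower} give \eqref{eq:main}. Since
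$\sum_n2^{-n}<\infty$, the Borel--Cantelli lemma shows that almost surely, for
all large $n$,
\[
  d_{\omega_n}\le Cn^{-1/m}\to0
  \qquad\text{and}\qquad
  n\,d_{\omega_n}^{m/2}>c^{m/2}\sqrt n\to\infty. \qedhere
\]
\end{proof}

Restricting to densities that satisfy A1 gives Theorem~14 of \citet{HKT26}.
The proof uses no relationship between samples of different sizes, so it
applies whether we extend one sample or draw a fresh one for each $n$.

\section{Consistency of the kernel density estimator}\label{sec:consistency}

\citet{HKT26} pass from admissibility to consistency by citing the classical
theorem in \citet{CD18}. That theorem concerns nonrandom bandwidths, and
data-dependent ones need their own argument; \citet{DP84}, for example, give
one for pointwise consistency. For completeness we supply this step.

We again use the idea of sample compression. The graph $G(r)$ changes only at
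pairwise distances, so $d_{\omega_n}$ is the distance between two
observations, and we can sum over all pairs. We need the following Hilbert
space form of Hoeffding's inequality, a special case of
\citet[Theorem~3.5]{Pin94}.

\begin{theorem}[Pinelis]\label{thm:pinelis}
Let $\xi_1,\dots,\xi_N$ be independent, mean-zero random elements of a
separable Hilbert space, with $\|\xi_i\|\le M$ for a constant $M>0$. Then
$\P\big(\|\sum_i\xi_i\|\ge tM\sqrt N\big)\le2e^{-t^2/2}$ for all $t\ge0$.
\end{theorem}

\begin{theorem}[Consistency]\label{thm:consistency}
Let $f\in L^2$ be a probability density, let $K\in L^1\cap L^2$ have integral
one, and let $\omega_n$ be as in Theorem~\ref{thm:main}. Then the estimator
\eqref{eq:kde} with $h_n=d_{\omega_n}$ satisfies $\E\|\hat f_n-f\|_2^2\to0$.
\end{theorem}

\begin{proof}
Put $\xi_i(h)=K_h(\cdot-\bm y_i)-K_h*f$. For fixed $h>0$, these are
independent mean-zero elements of $L^2$, with norm at most
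$2\|K_h\|_2=2h^{-m/4}\|K\|_2$.

For $a<b$, let $h_{ab}=\|\bm y_a-\bm y_b\|$, which is almost surely positive.
Condition on $\bm y_a$ and $\bm y_b$, and apply Theorem~\ref{thm:pinelis} with
$t=4\sqrt{\log n}$ to the terms $\xi_i(h_{ab})$ with $i\ne a,b$. Adding back
the two omitted terms gives
\[
  \Big\|\sum_{i=1}^n\xi_i(h_{ab})\Big\|_2
  \le\big(8\sqrt{n\log n}+4\big)\,h_{ab}^{-m/4}\,\|K\|_2,
\]
except with probability at most $2n^{-8}$. The event $F_n$ that this holds for
every pair thus has probability at least $1-n^{-6}$.

Let $E_n$, $c$ and $C$ be as in the proof of Theorem~\ref{thm:main}, with $n$
large. The bandwidth $h_n$ is one of the $h_{ab}$, and on $E_n$ it lies
between $cn^{-1/m}$ and $Cn^{-1/m}$. Since
$\hat f_n-f=n^{-1}\sum_i\xi_i(h_n)+(K_{h_n}*f-f)$, on $E_n\cap F_n$ we have the
nonrandom bound
\[
  \|\hat f_n-f\|_2\le O\big(n^{-1/4}\sqrt{\log n}\big)
  +\sup_{0<h\le Cn^{-1/m}}\|K_h*f-f\|_2 .
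\]
This tends to zero, because
$\|K_h*f-f\|_2\le\int|K(\bm u)|\,\|f(\cdot-\sqrt h\,\bm u)-f\|_2\,d\bm u\to0$
as $h\to0$, by continuity of translation in $L^2$ and dominated convergence.

It remains to treat the complement $D_n$ of $E_n\cap F_n$, which has
probability $O(n^{-6})$. The triangle inequality gives
$\|\hat f_n-f\|_2^2\le2h_n^{-m/2}\|K\|_2^2+2\|f\|_2^2$. By the Cauchy--Schwarz
inequality, the density of $\bm y_1-\bm y_2$ is at most $\|f\|_2^2$. As
$3m/4<m$, it follows that $\E[h_{12}^{-3m/4}]<\infty$, and so
$\E[h_n^{-3m/4}]\le\sum_{a<b}\E[h_{ab}^{-3m/4}]=O(n^2)$. H\"older's inequality
now yields
\[
  \E\big[h_n^{-m/2}\mathbf 1_{D_n}\big]
  \le\E\big[h_n^{-3m/4}\big]^{2/3}\,\P(D_n)^{1/3}=O(n^{-2/3}).
\]
Hence the contribution of $D_n$ to $\E\|\hat f_n-f\|_2^2$ also tends to zero.
\end{proof}

\section{Comparing the new proof with the original}\label{sec:compare}

Table~\ref{tab:compare} lists the ingredients of the two proofs of
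admissibility. The packing lemma is no longer needed, nor is the step from A1
to boundedness and Lipschitz continuity. Lemma~\ref{lem:union} replaces both
moment calculations. The intermediate results are not lost:
Lemmas~\ref{lem:union}--\ref{lem:lower} recover the one-sided bounds of
\citet[Theorems~12 and~13]{HKT26} for every density, on taking
$\delta=(1-\gamma)/2$ when $\omega_n\le\gamma n$, and $\delta=\gamma/2$ when
$\omega_n\ge\gamma n$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{HKT26} & Section~\ref{sec:bounds}\\
\midrule
Properties of $f$ used & Lipschitz and bounded & Integrable\\
Covering & Packing of a superlevel set & Grid in a cube\\
Probability estimates & A variance bound and a mean edge count & One union bound\\
Failure probability & $O(1/n)$ (upper), $O(1/\log n)$ (lower) & $2^{-n}$ in total\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of admissibility.}
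\label{tab:compare}
\end{table}

The last row matters for the conclusion. The failure bounds in the original
proof are not summable, so as written they give the two limits in probability,
and a further argument is needed for the almost sure statement. Here that
statement follows at once from \eqref{eq:main}.

One could also approach the theorem through the strong law of \citet{GTT19},
by studying its limit at small and large scales. That law is more precise than
\eqref{eq:main}, but it assumes $f\in L^p$ for all finite $p\ge1$, and its
proof uses Poissonization, Palm formulas and fourth moment estimates.

\section{Discussion and conclusions}\label{sec:conclusion}

We have shown that the quantile bandwidth of lookout is admissible because of
two properties shared by all densities: little mass lies far from the origin,
and little mass lies on any set of small volume. Heavy tails, jumps and poles
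affect only the constants. Moreover, the event $E_n$ controls every $d_k$ with
$2\delta n\le k\le(1-2\delta)n$ at once. Admissibility therefore also holds for
interpolated sample quantiles, and for an index chosen from the data within
this range.

Like the theorem they reprove, our results concern independent observations,
and we have not analyzed the data-dependent standardization in the updated
algorithm. They also say nothing about the largest death diameters. In
particular, they do not settle whether the largest-gap bandwidth of the first
version of lookout is admissible for Gaussian samples, a question left open by
\citet{HKT26}.

\end{document}
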